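# Mixed Graphical Models via Rational Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed graphical models are usually built by placing each node-conditional distribution in an exponential family. Yang et al. (2014) showed that the joint log-density is then multi-affine in the sufficient statistics, apart from base measures. This excludes Student t, Pareto and beta conditionals whose location, scale or endpoints vary continuously with the other variables. We extend the theorem to continuous nodes whose conditional score is any rational function, with degree and coefficients depending arbitrarily on the other variables. The remaining nodes keep finite-dimensional exponential families. The continuous variables may range over any connected open set, and no joint smoothness is assumed.

We characterize the joint densities that have such conditionals at every configuration. Outside a null set, and apart from base measures, the log-density is locally a finite sum of products of sufficient statistics, a rational function and logarithms of polynomials. The factors of each product involve *disjoint blocks* of variables. We deduce an exact degree criterion for Pearson conditionals, and find all densities on $\mathbb R^p$ with Student t conditionals of varying location, scale and degrees of freedom.

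## 1 Introduction

Markov random fields (MRFs) are often specified one variable at a time. One chooses a univariate family suited to each variable and lets its parameters depend on the others. This is attractive for heterogeneous data, where counts, categories and continuous measurements occur together. Conditionals chosen separately need not come from any joint distribution, however, so one must determine which choices do.

For exponential families the answer is known. Building on Besag (1974), Theorem 1 of Yang et al. (2014) gives the form of the joint distribution when each node has its own one-parameter exponential family. Chen et al. (2015) studied the pairwise case in parallel. Multi-parameter versions are due to Arnold and Strauss (1991), Hardouin and Yao (2008), and, for arbitrary clique sizes, Tansey et al. (2015). All of these rely on the conditional log-densities at a node spanning a finite-dimensional space. That already fails for a t distribution whose location is regressed on a continuous neighbor.

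In this paper we allow a continuous node to have any conditional density whose logarithmic derivative, or *score*, is rational. This class contains the whole Pearson system (normal, gamma, inverse gamma, beta, F, Pareto, t and type IV) with every parameter free to vary. The multi-affine structure survives in a new form: statistics of single nodes are replaced by statistics of disjoint blocks of nodes.

Three other lines of work are close. First, particular non-exponential families have been treated one by one; see Arnold et al. (2001) for a survey. Arnold et al. (1993) obtained two multivariate classes with generalized Pareto conditionals, and Kottas et al. (1999) solved the bivariate t case with a fixed shape parameter. Second, a function whose gradient is *jointly* rational is a rational function plus a linear combination of logarithms (Christopher, 1999; see also Chen et al., 2011, 2026). We borrow the residue argument behind that result. Our hypothesis is weaker, since the derivative in each variable need only be rational in that variable, as for $\log(y_1+y_2)\log(y_3+y_4)$. Third, we use classical theorems on separately rational and separately analytic functions, stated in Appendix A.

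The contributions are: (1) a necessary and sufficient form for the joint distribution, containing the theorems of Yang et al. (2014) and Tansey et al. (2015); (2) an exact criterion for the scores to have a prescribed degree; and (3) explicit solutions, in every dimension, for generalized Pareto and t conditionals. Discrete nodes remain in exponential families, and we do not address estimation or general conditions for normalizability. Proofs are in the appendix.

## 2 Mixed Graphical Models with Rational Scores

Let $X=(Y,Z)$ be indexed by a finite set $V=V_Y\cup V_Z$. The vector $Y$ takes values in a connected open set $\Omega\subseteq\mathbb R^{V_Y}$, with Lebesgue measure. Each $Z_r$ takes values in an arbitrary $\sigma$-finite measure space $\mathcal Z_r$, and $\mathcal Z=\prod_r\mathcal Z_r$. Every node has a fixed real-valued base measure term $C_r$. A *box* is a nonempty product of open intervals.

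A node $r\in V_Z$ has an exponential family conditional,

$$P(z_r\mid x_{V\setminus r})\propto\exp\Big\{\sum_{i=1}^{d_r}E_{ri}(x_{V\setminus r})B_{ri}(z_r)+C_r(z_r)\Big\}.\tag{1}$$

The $E_{ri}$ are arbitrary, and $1,B_{r1},\dots,B_{rd_r}$ are linearly independent. A node $r\in V_Y$ has

$$P(y_r\mid x_{V\setminus r})\propto\exp\{\varphi(y_r)+C_r(y_r)\},\qquad \varphi'(y_r)=\frac{N(y_r)}{D(y_r)},\tag{2}$$

on each component interval of $\{y_r:y\in\Omega\}$. Here $N,D$ are real polynomials and $D$ has no zero in the interval. They may depend in any way on $x_{V\setminus r}$ and on the interval, with no bound on their degrees.

We say that a joint density *has node-conditionals (1)–(2)* if its restriction to every coordinate line is proportional to an expression of the corresponding form.

Let $\mathcal C$ be a collection of cliques of a graph $G$ that covers $V$, for instance all cliques of size at most $k$. A density *factorizes over $\mathcal C$* if its logarithm on $\Omega\times\mathcal Z$ is a sum of functions of the $x_c$, $c\in\mathcal C$.

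Which joint densities have these conditionals? The answer uses *block monomials*, by which we mean functions

$$T(x)=R(y_{S_0})\prod_{j=1}^m\ell_j(y_{S_j})\prod_{r\in J}B_{ri_r}(z_r).\tag{3}$$

Here $S_0,\dots,S_m\subseteq V_Y$ are **pairwise disjoint**, $J\subseteq V_Z$, and $R$ is a real rational function. Each $\ell_j$ is $\log|q_j|$ or $\arg q_j$ for a complex polynomial $q_j$. The *support* of $T$ is $S_0\cup\dots\cup S_m\cup J$. We call $T$ *regular* on a box if $R$ has no pole there, the $q_j$ have no zeros there, and the arguments are continuous branches.

**Theorem 1.** *Let $P$ be a density that is positive exactly on $\Omega\times\mathcal Z$, and put $f=\log P-\sum_rC_r$. Then $P$ has node-conditionals (1)–(2) if and only if $f$ is real-analytic in each $y_r$ separately and, for some box $O\subseteq\Omega$,*

$$P(x)=\exp\Big\{\sum_{t}T_t(x)+\sum_{r\in V}C_r(x_r)-A\Big\}\quad\text{on }O\times\mathcal Z,\tag{4}$$

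*with a constant $A$ and finitely many block monomials $T_t$ regular on $O$. In that case:*

*(a) There is a connected open set $U\subseteq\Omega$, with $\Omega\setminus U$ of measure zero, such that a representation (4) holds on every box $O\subseteq U$. If $f(\cdot,z)$ is jointly analytic on $\Omega$ for every $z$, then $U=\Omega$.*

*(b) If $P$ factorizes over $\mathcal C$, then on each such box every $T_t$ can be taken to have its support inside a member of $\mathcal C$. When $\Omega$ is a box, one such representation conversely implies that $P$ factorizes over $\mathcal C$.*

When $V_Y$ is empty, the block monomials are multiples of products of sufficient statistics, and $E_{ri}$ is the coefficient of $B_{ri}$ in (4). This is Theorem 1 of Yang et al. (2014) if all $d_r=1$, and the theorem of Tansey et al. (2015) in general. As in those results, a proposed exponent defines a distribution only if its exponential is integrable.

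When $\Omega$ is a box and $f$ is jointly analytic in $y$, a single formula (4) holds everywhere. In general the exceptional set is needed. For example, $y_1y_2/(y_1^2+y_2^2)-y_1^2-y_2^2$, given the value $0$ at the origin, has a rational derivative along every coordinate line but is discontinuous.

The new models are those in which some logarithm or denominator involves an irreducible polynomial in several variables. The poles of a score then move continuously, so the conditionals lie in no finite-dimensional exponential family.

**Example: a heavy-tailed model on any graph.** Let $G=(V,E)$ have no isolated nodes, and take

$$P(y)\propto\prod_{(r,s)\in E}(1+y_r+y_s)^{-a},\qquad y\in(0,\infty)^V,\quad a>2.$$

This is normalizable because $(1+u+v)^2\ge(1+u)(1+v)$ for $u,v\ge0$. The score at $r$ has one moving pole for each neighbor.

The main step in proving Theorem 1 is the following normal form.

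**Proposition 1.** *Suppose that $g:\Omega\to\mathbb R$ has a rational derivative on each component interval of each coordinate line. Let $U$ be the set where $g$ is jointly analytic. Then there are pairwise non-proportional irreducible complex polynomials $q_1,\dots,q_m$ without zeros in $U$, and complex rational functions $R_M$ without poles in $U$, such that*

$$g=\sum_{M\subseteq\{1,\dots,m\}}R_M\prod_{j\in M}\log q_j\tag{5}$$

*on every box in $U$, for suitable branches. Each $q_j$ occurs in a nonzero term. The factors of each nonzero term involve pairwise disjoint sets of variables.*

## 3 Pearson Graphical Models

In practice one restricts the degree of the score. Say that the conditional (2) has *order at most $n$* if one can take $\deg N\le n-1$ and $\deg D\le n$. With $C_r=0$, order at most two is Pearson's differential equation.

The order can be read from the normal form. Fix $z$ and write $f(\cdot,z)$ as in (5). For each irreducible polynomial $q$ that occurs under a logarithm or in a reduced denominator, let $w(q)$ be one plus its largest multiplicity in the denominator of any $R_M$. Write $\deg_r$ for the degree in $y_r$; for a rational function this is the numerator degree minus the denominator degree. Put

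$$\delta_r=\sum_qw(q)\deg_rq,\qquad e_r=\max\{0,\ \max_M\deg_rR_M\}.$$

**Theorem 2.** *Let $P$ be as in Theorem 1, with node-conditionals (1)–(2), and fix $z$ and $r\in V_Y$. All conditionals of $Y_r$ at this value of $z$ have order at most $n$ if and only if $\delta_r+e_r\le n$.*

For a Pearson node, the ways of attaining $\delta_r+e_r=2$ are the following.

| How $y_r$ enters (5) | Type of conditional, possibly truncated |
|---|---|
| In no $q$, with $e_r=2$ | normal |
| In one $q$, linearly and only under a logarithm, with $e_r=1$ | gamma |
| In one $q$, linearly, with $w(q)=2$ and $e_r=0$ | inverse gamma |
| Only under logarithms, with total degree two | beta, F, t, type IV |

### 3.1 When the order is one

With $C_r=0$, order at most one covers the generalized Pareto family, including its exponential and uniform members.

**Corollary 1.** *Let $V_Z$ be empty and let $P$ have node-conditionals (2). They all have order at most one if and only if, on $U$,*

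$$f=H\big(y_{S_0},\log|q_1(y_{S_1})|,\dots,\log|q_m(y_{S_m})|\big),$$

*where $S_0,\dots,S_m$ partition $V$ (with $S_0$ possibly empty) and $H,q_1,\dots,q_m$ are real multi-affine polynomials.*

Up to marginal power transformations, the two classes of Arnold et al. (1993) correspond to a single block and to singleton blocks.

### 3.2 When the conditionals are Student t

**Corollary 2.** *Let $\Omega=\mathbb R^{V_Y}$ and $C_r=0$ for $r\in V_Y$. Let each node of $V_Z$, if there are any, have conditionals (1) with one statistic $B_r$ that takes infinitely many values. Suppose that every conditional of every $Y_r$ is a t distribution, with location, scale and degrees of freedom depending arbitrarily on the other variables. Then, on the whole sample space,*

$$f=H\big(\log Q_1(y_{S_1}),\dots,\log Q_m(y_{S_m}),\ (B_r(z_r))_{r\in V_Z}\big).\tag{6}$$

*Here $S_1,\dots,S_m$ partition $V_Y$ and $H$ is a real multi-affine polynomial. Each $Q_j$ is a positive polynomial, irreducible over $\mathbb R$, of degree two in each of its variables.*

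*Conversely, a density of the form (6) has such conditionals if the leading coefficient of each $Q_j$ in each variable has no real zero, and the coefficient of each $\log Q_j$ is everywhere less than $-1/2$.*

*If $P$ also factorizes over the cliques of a triangle-free graph, then every block with more than one node is a pair that is independent of all other variables.*

Thus locations can respond only to variables in the same block, and degrees of freedom only to variables outside it. On a tree or a square lattice, the location of a t node must be constant unless the node belongs to an isolated pair.

**Example: Student–Poisson.** For $K$ positive definite, $a>|V_Y|/2$, $\theta\ge0$ and $\lambda>0$, let

$$P(y,z)\propto\frac{\lambda^z}{z!}\,(1+y^\top Ky)^{-a-\theta z},\qquad z=0,1,2,\dots$$

This is normalizable by comparison with $\theta=0$. Given $y$, the count is Poisson with mean $\lambda(1+y^\top Ky)^{-\theta}$. Given the rest, $Y_r$ is t with location $-\sum_{s\ne r}K_{rs}y_s/K_{rr}$ and $2(a+\theta z)-1$ degrees of freedom. By contrast, Corollary 3 of Yang et al. (2014) rules out every Gaussian–Poisson interaction in their pairwise model.

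## References

B. C. Arnold, E. Castillo, and J. M. Sarabia. Multivariate distributions with generalized Pareto conditionals. *Statist. Probab. Lett.*, 17, 1993.

B. C. Arnold, E. Castillo, and J. M. Sarabia. Conditionally specified distributions: an introduction. *Statistical Science*, 16:249–274, 2001.

B. C. Arnold and D. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *J. Roy. Statist. Soc. B*, 53, 1991.

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, 36:192–236, 1974.

Z. Błocki. Singular sets of separately analytic functions. *Ann. Polon. Math.*, 56:219–225, 1992.

S. Bochner and W. T. Martin. *Several Complex Variables*. Princeton University Press, 1948.

Shaoshi Chen, D. A. Cox, and Y. Wang. Symbolic integration of differential forms: from Abel to Zeilberger. arXiv:2601.00721, 2026.

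Shaoshi Chen, R. Feng, G. Fu, and Z. Li. On the structure of compatible rational functions. In *ISSAC*, 2011.

Shizhe Chen, D. Witten, and A. Shojaie. Selection and estimation for mixed graphical models. *Biometrika*, 102, 2015.

C. Christopher. Liouvillian first integrals of second order polynomial differential equations. *Electron. J. Differential Equations*, no. 49, 1999.

C. Hardouin and J.-F. Yao. Multi-parameter automodels and their applications. *Biometrika*, 95:335–349, 2008.

A. Kottas, K. Adamidis, and S. Loukas. Bivariate distributions with Pearson type VII conditionals. *Ann. Inst. Statist. Math.*, 51, 1999.

A. Ostrowski. Sur les relations algébriques entre les intégrales indéfinies. *Acta Math.*, 78, 1946.

M. Rosenlicht. Integration in finite terms. *Amer. Math. Monthly*, 79, 1972.

W. Tansey, O. H. Madrid Padilla, A. S. Suggala, and P. Ravikumar. Vector-space Markov random fields via exponential families. In *ICML*, 2015.

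E. Yang, Y. Baker, P. Ravikumar, G. I. Allen, and Z. Liu. Mixed graphical models via exponential families. In *AISTATS*, 2014.

## Appendix

### A Preliminaries

Write $\partial_r=\partial/\partial y_r$, and $y_{-r}$ for the other coordinates of $y$. On a complex polydisc $\Delta$, let $\mathcal M_r$ be the field of meromorphic functions of $y_{-r}$. Call $u$ *rational in $y_r$* if $u\in\mathcal M_r(y_r)$.

Let $W_{r,n}(u)$ be the Wronskian, with respect to $y_r$, of

$$1,\ y_r,\dots,y_r^{n-1},\ u,\ y_ru,\dots,y_r^nu.$$

It vanishes identically exactly when these functions are linearly dependent over $\mathcal M_r$, that is, when $u=N/D$ with $\deg_rN\le n-1$ and $\deg_rD\le n$. Hence rationality in $y_r$ of a holomorphic function is preserved by analytic continuation and by fixing other variables.

We use two published results.

**(F1)** A holomorphic function on a polydisc that is rational in each variable separately is rational. This is Hurwitz's theorem; see Bochner and Martin (1948, Chapter IX).

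**(F2)** Let $g$ be real-analytic in each variable separately on an open subset of $\mathbb R^p$, $p\ge2$. The set of points near which $g$ is not jointly analytic has a pluripolar, and hence Lebesgue-null, projection onto each coordinate hyperplane. This is due to Błocki (1992), completing work of Saint Raymond and Siciak.

**Lemma 1.** *Let $g$ be separately analytic on $\Omega$.*

*(a) If $g$ vanishes on a box, it vanishes on $\Omega$.*

*(b) The set where $g$ is jointly analytic is open, connected and of full measure. So is the intersection of these sets for finitely many such functions.*

*(c) If $g$ is analytic with $W_{r,n}(\partial_rg)=0$ on some box, then on each component interval of every line in direction $r$ we have $\partial_rg=N/D$, with $\deg N\le n-1$ and $\deg D\le n$.*

*Proof.* All parts are immediate in one variable, so assume there are at least two.

(a) Within a box contained in $\Omega$, vanishing on a sub-box spreads to the whole box, one coordinate at a time. Thus the interior of the zero set is relatively closed in the connected set $\Omega$.

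(b) Let $\Sigma$ be the union of the singular sets. It is relatively closed, and null by (F2). Let $I\subseteq\Omega$ be a box. By (F2), for almost every $(a,b)\in I\times I$, the path that changes $a$ into $b$ one coordinate at a time avoids $\Sigma$. So $I\setminus\Sigma$ is connected and dense in $I$. It follows that $\Omega\setminus\Sigma$ is connected.

(c) By (b), the Wronskian vanishes wherever $g$ is jointly analytic. Take $a\in\Omega$, a box $I\subseteq\Omega$ containing $a$, and $s\ne r$. By (F2), the slice $I\cap\{y_s=a_s\}$ contains points of joint analyticity. The restriction of $g$ to this slice therefore satisfies the hypothesis with one variable fewer. Repeating, we reach the line through $a$, where the one-variable case applies. ∎

The next lemma is a standard fact about logarithms (compare Ostrowski, 1946).

**Lemma 2.** *Let $q_1,\dots,q_m$ be pairwise non-proportional irreducible polynomials without zeros in $\Delta$.*

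*(a) Those $\log q_j$ that involve $y_r$ are algebraically independent over $\mathcal M_r(y_r)$.*

*(b) All the $\log q_j$ are algebraically independent over $\mathbb C(y)$.*

*Proof.* (a) Suppose there is a nonzero polynomial relation with coefficients in $\mathcal M_r[y_r]$. By Gauss's lemma, the relevant $q_j$ are irreducible and pairwise coprime over $\mathbb C(y_{-r})$. Fix a generic $y_{-r}$, so that the relation remains nonzero and these $q_j$ are nonconstant in $y_r$, with simple and pairwise distinct zeros. Continuation along loops in the $y_r$-plane adds arbitrary, independent integer multiples of $2\pi i$ to the logarithms. A polynomial that vanishes on a translate of this lattice is zero, a contradiction.

(b) Induct on the number of variables. The logarithms free of $y_r$ are independent over $\mathbb C(y_{-r})$. They remain so over $\mathbb C(y)$, because $y_r$ is transcendental over $\mathcal M_r$. Now apply (a) to the others. ∎

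**Lemma 3.** *Suppose that a holomorphic function on $\Delta$ has the form*

$$u=v+\sum_\alpha c_\alpha\log(y_r-\alpha),$$

*where $v\in\mathcal M_r(y_r)$, $c_\alpha\in\mathcal M_r$, and the $\alpha$ are finitely many distinct holomorphic functions of $y_{-r}$. If $u$ is rational in $y_s$ for some $s\ne r$, then $c_\alpha=0$ whenever $\partial_s\alpha\not\equiv0$.*

*Proof.* Suppose that neither $c_\alpha$ nor $\partial_s\alpha$ is identically zero. Choose a value $b$ of $y_{-r}$ at which both are nonzero, all coefficients in the formula are holomorphic, and the functions indexing the sum take distinct values. Here $v$ is written with a monic denominator.

Keeping $y_{-r}$ near $b$, continue $u$ in $y_r$ into a small polydisc about $(\alpha(b),b)$. There it has the form $h+c_\alpha\log(y_r-\alpha)$ with $h$ meromorphic. It still satisfies an identity $W_{s,n}(u)=0$.

Consider the lines in direction $s$ through the points $(\alpha(b'),b')$, for $b'$ near $b$. They sweep out an open set, since $\partial_s\alpha(b)\ne0$. So one of them is not contained in the polar set of $h$. On that line, $y_r-\alpha$ has a simple zero at which $c_\alpha\ne0$, so $u$ is not single-valued around it. But the Wronskian identity makes $u$ rational on the line, a contradiction. ∎

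### B Proof of Proposition 1

Take a box in $U$, which exists by Lemma 1(b). For each $r$, it is covered by the zero sets of the analytic functions $W_{r,n}(\partial_rg)$, $n\ge1$. One of these functions must vanish identically. So $g$ extends to a polydisc $\Delta_0$, centered at a real point, on which it has the following property:

(H) $g$ is holomorphic, and $\partial_rg$ is rational in $y_r$ for every $r$.

In Steps 1 and 2 we work on a polydisc $\Delta\subseteq\Delta_0$. We may shrink it finitely many times, possibly moving its center.

Let $\mathcal A$ be the ring generated over $\mathbb C(y)$ by the logarithms of polynomials without zeros in $\Delta$. By Lemma 2(b), it is a polynomial ring in the logarithms of the irreducible ones, taking one representative and one branch for each. Define $\mathcal A_r$ in the same way using only the variables $y_{-r}$. Fixing some variables at generic values maps an element of $\mathcal A$ to an element of $\mathcal A$.

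The fraction field $\mathbb K_r$ of $\mathcal A_r$ is purely transcendental over $\mathbb C(y_{-r})$. Consequently an irreducible polynomial involving $y_r$ remains irreducible in $\mathbb K_r[y_r]$.

**Step 1: (H) implies $g\in\mathcal A$, after shrinking.** We induct on the number of variables in which $g$ is not rational. If there are none, (F1) applies. Otherwise let $y_r$ be one of them.

The function $\partial_rg$ satisfies (H), because each field $\mathcal M_s(y_s)$ is closed under $\partial_r$. It is rational in $y_r$ and in every variable in which $g$ is. By induction it lies in $\mathcal A$. By Lemma 2(a), it contains no logarithm involving $y_r$.

Apply partial fractions and Hermite reduction in $y_r$ to each of its rational coefficients. This gives

$$\partial_rg=\partial_rv+\sum_q\frac{N_q}{q}.\tag{7}$$

Here $v\in\mathcal A\cap\mathcal M_r(y_r)$, the $q$ are finitely many non-proportional irreducible polynomials involving $y_r$, and $N_q\in\mathcal A_r[y_r]$ has degree less than $\deg_rq$.

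Shrink $\Delta$ so that the $q$ have no zeros in it and their roots $\alpha$ in $y_r$ are distinct holomorphic functions of $y_{-r}$. Integrating (7),

$$g=v+h+\sum_\alpha c_\alpha\log(y_r-\alpha),\qquad c_\alpha=\frac{N_q(\alpha)}{(\partial_rq)(\alpha)},\qquad h\in\mathcal M_r.$$

For $s\ne r$, the function $\partial_sg$ is therefore an element of $\mathcal M_r(y_r)$ plus $\sum_\alpha(\partial_sc_\alpha)\log(y_r-\alpha)$. By (H) and Lemma 3,

$$\partial_sc_\alpha=0\quad\text{whenever}\quad\partial_s\alpha\not\equiv0.\tag{8}$$

Fix $q$, let $S$ be its set of variables, and let $\alpha$ be one of its roots. We have $\partial_s\alpha=-(\partial_sq)(\alpha)/(\partial_rq)(\alpha)$. This is zero for $s\notin S$. It is nonzero for $s\in S\setminus r$, because $q$ does not divide the nonzero polynomial $\partial_sq$. So $\alpha$ depends on exactly the variables in $S\setminus r$, and by (8), $c_\alpha$ depends on none of them.

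Fix these variables at a generic value in the formula for $c_\alpha$. Then $\alpha$ becomes a constant and $c_\alpha$ is unchanged. Hence $c_\alpha\in\mathcal A_r$.

The polynomial $N_q-c_\alpha\partial_rq\in\mathbb K_r[y_r]$ vanishes at $\alpha$ and has degree less than $\deg_rq$. Since $q$ is irreducible over $\mathbb K_r$, it is zero. Thus $N_q/q=\partial_r(c_\alpha\log q)$.

By (7), there is now $F\in\mathcal A$ with $\partial_r(g-F)=0$. For a generic constant $b$,

$$g=F-F|_{y_r=b}+g|_{y_r=b}.$$

The last term satisfies (H). It is rational in $y_r$ and in every variable in which $g$ is. By induction it lies in $\mathcal A$, and hence so does $g$.

**Step 2: the blocks are disjoint.** We compare degrees, as in proofs of Liouville's theorem (Rosenlicht, 1972). Fix $r$, and write $g=\Phi(\log q_1,\dots,\log q_l)$. Here $q_1,\dots,q_l$ are the polynomials under logarithms that involve $y_r$, and $\Phi=\sum_\nu a_\nu t^\nu$ has coefficients in $\mathcal M_r(y_r)$. By (H) and Lemma 2(a), the polynomial

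$$\sum_\nu(\partial_ra_\nu)t^\nu+\sum_j\frac{\partial_rq_j}{q_j}\,\frac{\partial\Phi}{\partial t_j}$$

does not depend on $t$. If $\Phi$ has degree $e\ge1$, it follows that $\partial_ra_\nu=0$ for $|\nu|=e$. If $e\ge2$, then for $|\nu|=e-1$ we also get

$$\partial_ra_\nu=-\sum_j(\nu_j+1)\,a_{\nu+\epsilon_j}\,\frac{\partial_rq_j}{q_j},$$

where $\epsilon_j$ is the $j$th unit vector. The left side is the derivative of a rational function of $y_r$, so its residues vanish. The right side has residue $-(\nu_j+1)a_{\nu+\epsilon_j}$ at each root of $q_j$. Hence all coefficients of degree $e$ vanish, a contradiction.

So $\Phi$ has degree at most one, and the coefficients of its linear terms are free of $y_r$. By Lemma 2(b), the rational functions appearing in those coefficients are free of $y_r$ too. Since $r$ was arbitrary, $g$ has the form (5) on $\Delta$, with disjoint variables in each term. Discard any $q_j$ that does not occur.

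**Step 3: the formula extends to $\Delta_0$.** Let $\Gamma$ be the union of the zero sets of the $q_j$ and of the reduced denominators of the $R_M$. Identity (5) continues along every path in the connected set $\Delta_0\setminus\Gamma$.

Suppose that $q_j$ has a zero in $\Delta_0$. Then it has one at a smooth point of $\Gamma$ lying on no other component. A small loop around $\Gamma$ there adds $2\pi i$ to $\log q_j$ and changes nothing else. As $g$ is single-valued, the coefficient of $\log q_j$ vanishes. This contradicts Lemma 2(b). So all the logarithms extend to $\Delta_0$.

Next suppose that an irreducible factor $d$ of a denominator has a zero in $\Delta_0$. Let $S$ be its set of variables and $e$ its largest multiplicity in a denominator. By Step 2, if $d$ divides the denominator of $R_M$, the logarithms in that term are free of $y_S$.

Multiply (5) by $d^e$ and fix $y_S$ at a generic point of $\{d=0\}$ in the polydisc. The left side vanishes. On the right, exactly the terms with a pole of order $e$ survive, with nonzero rational coefficients and unchanged logarithms. This again contradicts Lemma 2(b). So (5) holds on $\Delta_0$, without zeros or poles.

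**Step 4: the formula extends through $U$.** The set $U$ is connected. Cover a path in $U$ by a chain of overlapping polydiscs with real centers, on each of which $g$ is holomorphic. Step 3 carries (5) from each polydisc to the next, with the same $q_j$ and $R_M$. So the $q_j$ have no zeros and the $R_M$ have no poles in $U$. On a box in $U$ the continued logarithms have single-valued branches, and (5) holds there by analyticity. ∎

### C Proof of Theorem 1

Put $B_{r0}=1$. For each $r\in V_Z$, choose $d_r+1$ points at which the evaluation matrix of $B_{r0},\dots,B_{rd_r}$ is invertible. Interpolating $f$ at these points, successively in each $z_r$, gives

$$\tilde f(y,z)=\sum_\iota f_\iota(y)\prod_{r\in V_Z}B_{r\iota_r}(z_r).\tag{9}$$

Each $f_\iota$ is a fixed linear combination of finitely many functions $f(\cdot,z)$. Condition (1) holds at every node of $V_Z$ if and only if $f=\tilde f$.

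*Necessity and (a).* Under (1)–(2), we have $f=\tilde f$, and $f$ is separately analytic in $y$. Each $f_\iota$ satisfies the hypothesis of Proposition 1. Let $U$ be the set where all the $f_\iota$ are jointly analytic. By Lemma 1(b), it is open, connected and of full measure. It equals $\Omega$ if every $f(\cdot,z)$ is analytic.

On a box in $U$, substitute (5) into (9), write $\log q=\log|q|+i\arg q$, and take real parts. This gives (4).

*Sufficiency.* By (4), $f=\tilde f$ on $O\times\mathcal Z$. By Lemma 1(a) the equality holds everywhere, which gives (1).

At most one factor of a block monomial involves $y_r$, and that factor has a rational derivative. So for each $z$ there is an $n$ with $W_{r,n}(\partial_rf(\cdot,z))=0$ on $O$. Lemma 1(c) gives (2). The reduced denominator has no zero in the interval because $f$ is analytic in $y_r$.

*(b).* We use the Möbius expansion from the Hammersley–Clifford theorem. Fix $a\in O\times\mathcal Z$. On $O\times\mathcal Z$,

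$$f=\sum_{S\subseteq V}f^S,\qquad f^S(x)=\sum_{L\subseteq S}(-1)^{|S\setminus L|}f(x_L,a_{V\setminus L}).$$

If $f$ is a sum of functions of the $x_c$, $c\in\mathcal C$, then $f^S=0$ unless $S$ lies in a member of $\mathcal C$. Fixing variables in a regular block monomial gives another one. So each remaining $f^S$ is a sum of regular block monomials supported in $S$.

Conversely, let $\Omega$ be a box, so that the expansion is defined everywhere. If $S$ lies in no member of $\mathcal C$, the assumed representation gives $f^S=0$ on $O\times\mathcal Z$. By Lemma 1(a), $f^S=0$ everywhere. ∎

### D Proof of Theorem 2

Let $v$ be the sum of the terms of (5) that contain no logarithm involving $y_r$. Every $R_M$ that involves $y_r$ belongs to such a term. In $\mathbb K_r(y_r)$,

$$\partial_rf=\partial_rv+\sum_jc_j\frac{\partial_rq_j}{q_j},\qquad 0\ne c_j\in\mathbb K_r,\tag{10}$$

where the sum runs over the $q_j$ that involve $y_r$.

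The products of logarithms in $v$ are linearly independent over $\mathbb C(y_{-r})$, so leading terms cannot cancel between them. The pole order of $v$ along each irreducible $q$ involving $y_r$, and at infinity, is therefore the largest pole order among its coefficients $R_M$.

It follows that (10) has a pole of order exactly $w(q)$ at each root of each $q$ counted in $\delta_r$, and no other finite poles. Its reduced denominator has degree $\delta_r$. At infinity it has degree exactly $e_r-1$ if $e_r\ge1$, and is $O(1/y_r)$ otherwise. Hence the least $n$ with $W_{r,n}(\partial_rf)\equiv0$ is $\delta_r+e_r$.

If all the conditionals have order at most $n$, this Wronskian vanishes on $U$, so $\delta_r+e_r\le n$. The converse is Lemma 1(c). ∎

### E Proofs of the corollaries

Since $f$ is real, conjugating (5) gives another normal form for it. By Lemma 2(b), the set of the $q_j$ is closed under conjugation of coefficients, up to scalars.

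**Corollary 1.** Suppose that $\delta_r+e_r\le1$ for all $r$. A denominator factor would have $w(q)\ge2$, so there are none. Each variable lies in at most one $q_j$, with degree one, and in that case it lies in no $R_M$. The $R_M$ are multi-affine in the other variables.

Since $\bar q_j$ involves the same variables as $q_j$, the two are proportional, and $q_j$ can be taken real. Taking real parts in (5) gives the formula on a box, and analyticity extends it to $U$. Conversely, the formula gives $W_{r,1}(\partial_rf)=0$ on $U$, and Lemma 1(c) applies. ∎

**Corollary 2.** First fix $z$. A t score vanishes at infinity and has exactly two poles. They are simple and non-real, and have equal residues. For generic real $y_{-r}$, compare this with the description of (10) above. We find that $e_r=0$ and that no denominator involves $y_r$. As this holds for every $r$, all the $R_M$ are constant.

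Let $Q^{(r)}$ be the product of the $q_j$ that involve $y_r$. It has degree two in $y_r$. There are two cases.

- It has a single factor. That factor is proportional to its conjugate and can be taken real.
- It has two factors, each linear in $y_r$. Neither is proportional to a real polynomial, since the poles are non-real. They can therefore be taken to be $q$ and $\bar q$. Equality of the residues in (10), with Lemma 2(b), shows that (5) depends on their logarithms only through $\log q+\log\bar q$.

In both cases $Q^{(r)}$ is irreducible over $\mathbb R$. If it involves $y_s$, it divides $Q^{(s)}$, so the two are proportional. The distinct $Q^{(r)}$, which we call $Q_1,\dots,Q_m$, thus have variable sets that partition $V_Y$. Choose their signs to be positive on a box in $U$. On that box, $f(\cdot,z)$ is a real multi-affine polynomial in the $\log Q_j$, and it depends on each of them.

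Fix the variables outside $S_j$ at a generic point of the box, so that $f=c\log Q_j+c'$ with $c\ne0$. The positive function $\exp\{(f-c')/c\}$ is separately analytic on $\mathbb R^{S_j}$ and equals $Q_j$ on a box. By Lemma 1(a), $Q_j>0$ everywhere. The same lemma then extends the formula for $f(\cdot,z)$ to $\mathbb R^{V_Y}$.

Now let $z$ vary, and write $B(z)=(B_r(z_r))_r$. By (9), there is a nonzero polynomial $\pi$ such that, whenever $\pi(B(z))\ne0$, the logarithms occurring in $f(\cdot,z)$ are exactly those occurring in some $f_\iota$. All such $z$ therefore give the same $Q_j$, up to scalars.

Each $B_r$ takes infinitely many values, so no nonzero polynomial vanishes at all these $B(z)$. The corresponding vectors of products of statistics in (9) thus span the whole coefficient space. Each $f_\iota$ is then a linear combination of the corresponding functions $f(\cdot,z)$, which proves (6).

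Conversely, under (6) the conditional of $Y_r$, for $r\in S_j$, is a positive quadratic raised to a power $c<-1/2$. This is a t density with $-2c-1$ degrees of freedom. The conditionals of the $Z_r$ have the form (1).

Finally, suppose that $P$ factorizes over the cliques of $G$. By Step 1 of Appendix B, the roots of $Q_j$ in $y_r$ depend on every other variable of $S_j$. So $S_j$ is a clique. If a monomial of $H$ contains $\log Q_j$ and another argument, then the degrees of freedom at every node of $S_j$ depend on a common variable outside $S_j$. That variable is adjacent to all of $S_j$. If $G$ has no triangles and $|S_j|\ge2$, then $|S_j|=2$ and there is no such monomial. Hence $Y_{S_j}$ is independent of the other variables. ∎
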